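# How many batches does a sequential design need when the variance can vanish?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Batch-sequential design; conditional heteroscedasticity; minimax lower bound; optimal design density; relative efficiency loss.

*MSC 2020:* Primary 62L05; secondary 62C20, 62G08.

*Abstract:* The optimal design density for heteroscedastic regression depends on the unknown variance function and is usually learned in batches. We study the relative efficiency loss of Zhao & Yao (2012), a leading-term criterion evaluated at the pooled design density. The errors are normal, the variance is smooth but may vanish, design points may be repeated, and batch sizes may depend on the data. For each $\ell$, every design with $\ell$ batches has worst-case loss at least of order $n^{-1+c2^{-\ell}}$ over the polynomial variance functions near a suitable power $x^r$. The exponent is sharp up to the absolute constant $c$. Over a sufficiently large Hölder class of order $\beta\ge1$, the minimax loss is of order $n^{-\beta/(\beta+2)}$, and $\log_2\beta+O(1)$ batches are necessary and sufficient to attain it. Thus the number of batches need not grow with the sample size, but no single number serves all degrees of smoothness.

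## 1. INTRODUCTION

An experimenter estimating a regression curve should sample most heavily where the responses are noisiest. When the noise level is unknown, the experiment is run as a cycle:

$$\text{Choose a batch of inputs}\to\text{Observe outputs}\to\text{Update the variance estimate}\to\cdots$$

Each turn of the cycle means waiting for outputs, so it is natural to ask how many turns are needed.

Optimal design for kernel regression goes back to Müller (1984). Cheng, Hall, & Titterington (1998) and Efromovich (2008) gave sequential procedures that are efficient to first order. Zhao & Yao (2012) measured the remaining cost by the relative efficiency loss. Assuming a variance bounded away from zero and design density estimates converging at rate $n^{-2/5}$, they bounded the loss by $O(n^{-2/5})$ using about $n^{2/5}$ batches. In their simulations three or four batches did about as well as more.

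That observation agrees with parametric theory, where three stages often give second-order efficiency; see Hall (1981) and Woodroofe & Hardwick (1990). For two treatment groups, J. Zhao (2023) obtained a loss of roughly $n^{-1+1/\ell}$ with $\ell$ stages. The closest nonparametric work is that of Carpentier & Munos (2012) on stratified integration. When the mean and standard deviation are Hölder of order $\alpha\le1$ on an interval, their fully sequential method has relative loss $n^{-\alpha/(1+3\alpha)}$ up to logarithms. Their lower bound uses Bernoulli responses. Li & Simchi-Levi (2026) obtained second-order minimax rates, up to logarithms, for treatment allocation with covariates, using logarithmically many batches and a positivity condition. To our knowledge, the number of batches required for a highly smooth variance function that may vanish has not been determined.

To see why zeros matter, take the variance $x^r$ from Example 1 of Zhao & Yao (2012). An efficient design can afford only a few points near the origin, so its first batch leaves a gap there. The true variance might contain a small extra term with a zero of lower order inside that gap. If so, the second batch must be sparse near this new zero and leaves a narrower gap, in which a further term can hide. The order of the zero needs only to be roughly halved at each step, so the construction can outlast any given number of batches.

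We turn this example into a lower bound and construct a design that matches it. For polynomial variances of the least favourable degree, the best loss with $\ell$ batches lies between orders $n^{-1+c2^{-\ell}}$ and $n^{-1+C2^{-\ell}}$. For large Hölder classes of order $\beta\ge 1$, the fully sequential rate takes $\log_2\beta+O(1)$ batches. Exponents involving $2^{-\ell}$ are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019), where they come from balancing batch sizes. Here they come from the orders of the zeros. All results concern normal errors and the leading-term criterion of Zhao & Yao (2012).

Section 2 contains the lower bounds and the design. Section 3 identifies the inference problems covered, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Relative Efficiency Loss

Consider the model
$$Y=\mu(X)+\sqrt{W(X)}\,\varepsilon,\qquad X\in[0,1],\tag{1}$$
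with independent standard normal errors and unknown functions $\mu$ and $W\ge0$. Write $S=\int_0^1\sqrt W$.

For a design density $f$, the leading term of the mean integrated squared error (MISE) of the local linear estimate, at its best bandwidth, is proportional to $(\int W/f)^{4/5}$. It is minimized by $f^*=\sqrt W/S$. The relative efficiency loss of Zhao & Yao (2012) is
$$\mathrm{REL}(f)=1-\left\{\frac{S^2}{\int_0^1W(x)/f(x)\,dx}\right\}^{4/5},\tag{2}$$
where $0/0=0$.

**Definition 1.** *An $\ell$-batch design chooses, before batch $j$, its size $n_j\ge0$ and the joint law of its design points. The choice may depend on the earlier batches and an independent random seed, subject to $n_1+\cdots+n_\ell=n$. The average of the $n_j$ conditional marginal laws is required to have a density $f_j$. The pooled density is $\bar f=n^{-1}\sum_jn_jf_j$. For a class $\mathcal W$ of variance functions, let*
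$$\mathrm{REL}_{n,\ell}(\mathcal W)=\inf_{\ell\text{-batch designs}}\ \sup_{\mu,\ W\in\mathcal W}E\{\mathrm{REL}(\bar f)\}.$$

The procedure of Zhao & Yao (2012) is the special case with equal batch sizes and independent points within batches. Taking $\ell=n$ allows fully sequential designs.

We use two classes. For even $r$, let
$$\mathcal P_r=\{W:\ W\text{ is a polynomial of degree at most }r,\quad x^r\le W(x)\le x^r+0.01\text{ on }[0,1]\}.$$
The two bounds have the form of the variance functions in their simulations. Any positive number could replace $0.01$.

For $\beta\ge1$, put $D=\lceil\beta\rceil-1$. Let $\|W\|_\beta$ be $\max_{j\le D}\|W^{(j)}\|_\infty$ plus the Hölder seminorm of $W^{(D)}$ of order $\beta-D$. For $L\ge1$, let
$$\mathcal W_\beta(L)=\{W\ge0:\ \|W\|_\beta\le L,\ S\ge1\}.$$

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\mu$ or $W$. All bounds are asserted for sufficiently large $n$.

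### 2.2. Lower Bounds

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $\ell\ge1$ there is an even $r\le C_02^\ell$ such that, in model (1),*
$$\mathrm{REL}_{n,\ell}(\mathcal P_r)\ge c\,n^{-1+1/(C_02^\ell)},$$
*where $c$ depends only on $\ell$. This holds even if $\mu$ is known.*

Theorem 1 follows from a more explicit bound, in which $2(q_j-1)$ is the order of the zero of the $j$th hidden term.

**Proposition 1.** *Let $q_0>\cdots>q_\ell\ge1$ be integers, and put $d_j=q_j-q_{j+1}$. Define*
$$\lambda_{\ell-1}=0,\qquad\lambda_j=(1+\lambda_{j+1})\,q_{j+1}/d_j\quad(0\le j\le\ell-2).\tag{3}$$
*Suppose that, for $1\le j\le\ell-1$,*
$$(q_{j-1}-4d_j)\lambda_{j-1}<4d_j-1\qquad\text{and}\qquad4q_{j+1}<3q_{j-1}.\tag{4}$$
*Then $\mathrm{REL}_{n,\ell}(\mathcal P_r)\ge c\,n^{-1+1/(1+q_0\lambda_0)}$ for $r=2(q_0-1)$.*

**Example 1.** Let $r=6$. The sequence $(4,2,1)$ shows that two batches lose at least $cn^{-4/5}$. The sequence $(4,3,2,1)$ shows that three batches lose at least $cn^{-36/37}$. By Theorem 4 below, more batches bring the exponent arbitrarily close to $-1$. Three batches are therefore suboptimal by a power of $n$ in a model with only seven variance parameters.

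**Example 2.** The sequence $q_j=2^{\ell-j}$ satisfies (4), with $\lambda_j=\ell-1-j$. For $r=2^{\ell+1}-2$ it gives the exponent $-1+1/\{1+(\ell-1)2^\ell\}$. The proof of Theorem 1 removes the factor $\ell-1$ by letting the ratios $q_{j+1}/q_j$ vary slowly around $1/2$.

Over a Hölder class there is also a limit that no number of batches can overcome. It follows from a standard hypercube argument.

**Theorem 2.** *For each $\beta\ge1$ there is $L_0(\beta)$ such that, for $L\ge L_0(\beta)$,*
$$\inf_{\ell\ge1}\mathrm{REL}_{n,\ell}\{\mathcal W_\beta(L)\}\ge c\,n^{-\beta/(\beta+2)}.$$

### 2.3. A Matching Batch-Sequential Design

Put
$$\delta=n^{-\beta/(\beta+2)},\qquad u=(W+\delta^2)^{1/2},\qquad U=(L+1)^{1/2},\qquad J=\lceil\log_2(\beta+1)\rceil+4.$$
Let $h$ be the largest power of $1/2$ with $Lh^\beta\le\delta^2/2$, so that $n\delta h\asymp1$. Dyadic intervals of length $h$ are called *cells*. A dyadic interval of length $h2^{-t}$ has *depth* $t$.

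A *trial* at $x$ consists of two observations $Y,Y'$ at $x$ and yields
$$Z=(Y-Y')^2/2+\delta^2.$$
The law of $Z$ does not involve $\mu$, and its mean is $u^2(x)$. To *probe* an interval $I$ with $m$ trials is to place $m$ new trials independently and uniformly in $I$ and compute $\hat u_I$, the square root of the average of their values $Z$.

The algorithm uses two constants $m_0$ and $K$, fixed in the Appendix, and $\eta=1/(8K^2U)$.

**(P1)** Probe each cell $Q$ with $m_0$ trials. Attach to $Q$ and its subintervals the numbers
$$\hat M=\hat u_Q/\delta,\qquad\nu=\lceil(8\beta)^{-1}\log_2(2\hat M)\rceil.$$
All cells are active in the next batch.

**(P2)** Run $J$ batches. In each, treat every active interval $I$, of depth $t$ say, as follows.

- **(S1)** Probe $I$ and each of its dyadic subintervals $I'$ of depth $t+\nu$, using $2^\nu$ trials per probe. Cap the estimates at $\delta\hat M^3$.
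- **(S2)** For each $I'$ compute
$$\hat e=\log_2(\hat u_{I'}/\delta)-t-4\nu,\qquad\hat p=\max\{1,\ 1+\nu^{-1}\log_2(\hat u_I/\hat u_{I'})\}.$$
- **(S3)** If $\hat e\le0$, or if this is the last of the $J$ batches, retire $I'$ and set $\tilde u=\min(\hat u_{I'},U)$ on it. Otherwise its dyadic subintervals of depth $t+\nu+\lfloor\hat e/\hat p\rfloor$ are active in the next batch.

**(P3)** Let $\tilde S=\int\tilde u$. Draw $N=\lfloor\eta n\tilde S\rfloor$ independent trials $(X_i,Z_i)$ from the density $\tilde u/\tilde S$. Let $\mathcal N\subset\mathcal W_\beta(L)$ be a smallest $\delta^2$-net in the supremum norm. For each $V\in\mathcal N$, form a candidate $\tau$ by clipping $(V+\delta^2)^{1/2}$ pointwise to $[\tilde u/K,K\tilde u]$. Choose the candidate $\hat\tau$ minimizing
$$\int\tau+\frac{\tilde S}{N}\sum_{i=1}^N\frac{Z_i}{\tilde u(X_i)\tau(X_i)},\tag{5}$$
and put $\hat f=\hat\tau/\int\hat\tau$.

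**(P4)** Let $g'$ be the sum of $n_jf_j/n$ over the batches so far. Draw all remaining design points from the density proportional to $(\hat f-g')_+$.

If a batch in (P2) would take the number of observations above $n/4$, abandon the procedure and draw the remaining points uniformly.

Three features of the algorithm deserve explanation.

First, (P2) aims only to find $u$ within a constant factor, without oversampling near a zero. The logarithm of the number of points that an interval deserves is, up to a bounded error, a convex function of its depth. Step (S3) is a secant step for this function, and convexity keeps it from going too deep.

Second, the product of the remaining excess and the slope falls by a factor of four at each step. This potential argument is borrowed from Radzik's (1992) analysis of Newton's method in fractional optimization.

Third, (P4) fills the shortfall left by the earlier batches instead of sampling from $\hat f$ itself. Such corrections are standard in multistage allocation; see, for example, J. Zhao (2023).

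**Theorem 3.** *Let $\beta\ge1$ and $L\ge1$. The design (P1)–(P4) uses at most $\lceil\log_2(\beta+1)\rceil+7$ batches and, in model (1), satisfies*
$$\sup_{\mu,\ W\in\mathcal W_\beta(L)}E\{\mathrm{REL}(\bar f)\}\le C\,n^{-\beta/(\beta+2)}.$$

For $\beta=2$, nine batches give a loss of $O(n^{-1/2})$, with no positive lower bound on $W$.

### 2.4. The Number of Batches

**Theorem 4.** *Consider model (1).*

*(i) Let $\beta\ge1$, and let $L$ be sufficiently large depending on $\beta$. Let $\ell^*$ be the least fixed number of batches that attains the minimax order $n^{-\beta/(\beta+2)}$ over $\mathcal W_\beta(L)$. Then*
$$\log_2(\beta+2)-\log_2(2C_0)\ \le\ \ell^*\ \le\ \lceil\log_2(\beta+1)\rceil+7.$$
*With fewer batches than the left side, the loss is larger by a power of $n$.*

*(ii) For every even $r$ and every $\ell$, $\mathrm{REL}_{n,\ell}(\mathcal P_r)\le C\,n^{-1+2^{8-\ell}}$. Hence the exponent in Theorem 1 is sharp apart from the value of $C_0$.*

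## 3. APPLICATIONS IN NONPARAMETRIC INFERENCE

Criterion (2) is unchanged when $W$ is multiplied by a constant. Under model (1), the results therefore apply whenever the variance factor in the expansion of Zhao & Yao (2012) is proportional to the conditional variance $\sigma^2$.

### 3.1. Mean and Quantile Regression

For the local linear estimate of the mean, the factor is a kernel constant times $\sigma^2(x)$. For local linear quantile regression, it is proportional to the inverse square of the conditional density at the quantile. With normal errors this is again a multiple of $\sigma^2(x)$. Theorems 1–4 thus hold for the mean and for every fixed quantile level, with the same design.

### 3.2. Varying Coefficient Models

In varying coefficient models and their partially linear versions, with covariates independent of the design points and the normal errors, the factor is also proportional to $\sigma^2$. Setting all coefficients to zero reduces these models to (1), so Theorems 1 and 2 apply. Theorem 3 applies if a run can be repeated with the same covariates.

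The criteria for the conditional variance and distribution functions involve other powers of $\sigma$ and are not covered here.

## 4. DISCUSSION

Like Zhao & Yao (2012), we evaluate the leading MISE term at the pooled density. We make no claim about the remainder of the MISE expansion. The obstruction in Theorem 1 does not, however, come from features too narrow for the smoother to see. In its proof one may take $\kappa R\ge1$. Equation (A2) then shows that the finest scale $v_{\ell-1}$ is at least $n^{-1/25}$, far wider than the bandwidth $n^{-1/5}$.

Our lower bounds use variances that approach zero, and the powers of $n$ at stake become small quickly. They are consistent with the good performance of three or four batches in moderate samples. The design of Section 2.3 needs $\beta$ and $L$ and searches a large net, so it is a theoretical construction. The additive constant in Theorem 4(i) and the case of several design variables remain open.

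## APPENDIX

In the lower bounds we take $\mu=0$. Definition 1 has two consequences that we use repeatedly. For bounded $\phi$, $E\sum_{i\le n}\phi(X_i)=nE\int\phi\bar f$. Also, $\bar f$ is a function of the seed and the first $\ell-1$ batches.

**Lemma 1.** *Every density $f$ satisfies $\int(\sqrt f-\sqrt{f^*})^2\le5\,\mathrm{REL}(f)$. Consequently, for bounded $\phi\ge0$,*
$$\int\phi f\le2\int\phi f^*+10\,\mathrm{REL}(f)\sup\phi,$$
*and the same holds with the two integrals exchanged.*

*Proof.* Let $\chi=\int(f-f^*)^2/f$. By (2) and concavity, $\mathrm{REL}(f)=1-(1+\chi)^{-4/5}\ge\frac25\min(1,\chi)$. Moreover, $\int(\sqrt f-\sqrt{f^*})^2\le\min(2,\chi)$. For the consequence, use $f\le2f^*+2(\sqrt f-\sqrt{f^*})^2$ and its symmetric version. ■

**Lemma 2.** *Let $W\le W'$ and $\phi=\min\{1,(W'-W)^2/W^2\}$. Let $P$ and $P'$ be the laws of the seed and the first $j$ batches under $W$ and $W'$. Let $\Sigma$ be the sum of $\phi(X_i)$ over those batches. For $0<z<1$, the total variation distance satisfies*
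$$\mathrm{TV}(P,P')\le P(\Sigma>z)+\sqrt z.$$

*Proof.* Reveal the observations one at a time. Stop just before the first response whose design point takes the running sum above $z$. For $t\ge0$, the Kullback–Leibler divergence of $N(0,v)$ from $N\{0,v(1+t)\}$ is
$$\tfrac12\{\log(1+t)-t/(1+t)\}\le t^2/4.$$
By the chain rule, the stopped experiments have divergence at most $z/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt z$. For any event $B$, the event $B\cap\{\Sigma\le z\}$ is determined by the stopped experiment. Hence $P(B)\le P'(B)+\sqrt z+P(\Sigma>z)$. ■

*Proof of Proposition 1.* Put $R=n^{1/(1+q_0\lambda_0)}$. If the assertion fails, then along a subsequence there are designs and positive numbers $\kappa=\kappa_n\to0$ with $E\{\mathrm{REL}(\bar f)\}\le\kappa^2R/n$ throughout $\mathcal P_r$. On this class $1/q_0\le S\le2$. Lemma 1 gives, for $W\in\mathcal P_r$ and bounded $\phi\ge0$,
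$$E_W\sum_{i\le n}\phi(X_i)\le Cn\int\phi\sqrt W+10\kappa^2R\sup\phi.\tag{A1}$$

*Step 1: the polynomials.* Let $w_0=\kappa^{1/q_0}$ and $A_0=1$. For $0\le j\le\ell-1$, define
$$v_j=w_jR^{-\lambda_j},\qquad w_{j+1}=v_j/R,\qquad A_{j+1}=A_jw_j^{d_j}.$$
Then $v_j\le w_j$, with equality at $j=\ell-1$, and
$$nA_jv_j^{q_j}=\kappa R\qquad(0\le j\le\ell-1).\tag{A2}$$
Indeed, this holds for $j=0$, and by (3) the ratio of consecutive left sides is $R^{\lambda_jd_j-(1+\lambda_{j+1})q_{j+1}}=1$.

Let $a_0=0$. We shall choose nonrandom points $a_j\in[a_{j-1},a_{j-1}+v_{j-1}]$, and put
$$T_j(x)=A_j^2(x-a_j)^{2(q_j-1)},\qquad W_j=T_0+\cdots+T_j.$$
Since $a_j\to0$, and $A_j\to0$ for $j\ge1$, all the $W_j$ eventually belong to $\mathcal P_r$.

We claim that, for $j\le\ell-1$ and $y=|x-a_j|\le2w_j$,
$$n\sqrt{W_j(x)}\le\frac{C\kappa R}{v_j}\left\{\left(\frac y{v_j}\right)^{q_j-1}+\frac1R\right\}.\tag{A3}$$
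For $i<j$ we have $|x-a_i|\le y+2v_i$, so $\sqrt{T_i}\le CA_iy^{q_i-1}+CA_iv_i^{q_i-1}$. The first term is at most $CA_jy^{q_j-1}$, because $y\le w_{j-1}\le\cdots\le w_i$. By (A2), the second is $C\kappa R/(nv_i)\le C\kappa/(nv_j)$. Adding $\sqrt{T_j}$ and using (A2) again proves (A3).

*Step 2: hiding one term from each batch.* We choose $a_1,\ldots,a_{\ell-1}$ successively so that the following holds.

> $(H_j)$ The laws of the seed and the first $j$ batches under $W_j$ and $W_{j+1}$ have total variation distance $o(1)$, uniformly in the choice of $a_{j+1}$.

The statement $(H_0)$ is trivial. Let $1\le j\le\ell-1$ and assume $(H_{j-1})$. The design points of batch $j$ are generated from the earlier data by a rule that does not involve $W$. Hence the laws of the *design points* of the first $j$ batches under $W_{j-1}$ and $W_j$ differ by $o(1)$, uniformly in $a_j$. By Lemma 2 and Markov's inequality, it suffices to find $a_j$ such that, uniformly in $a_{j+1}$,
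$$E_{W_{j-1}}\sum_{i\le n}\phi(X_i)\to0,\qquad\text{where }\phi=\min\{1,(T_{j+1}/W_j)^2\}.\tag{A4}$$

If $|x-a_j|\ge w_j$, then $|x-a_{j+1}|\le2|x-a_j|$. Since $W_j\ge T_j$, we obtain for all $x$
$$\phi(x)\le C\min\{1,(w_j/|x-a_j|)^{4d_j}\}.\tag{A5}$$
The right side does not involve $a_{j+1}$. For the rest of this step, let $y=|x-a_{j-1}|$.

Consider first the region $y\le2v_{j-1}$. By (A1) and (A3), its expected number of design points under $W_{j-1}$ is at most $C\kappa R$. For each $x$, the average of the right side of (A5) over $a_j\in[a_{j-1},a_{j-1}+v_{j-1}]$ is at most $Cw_j/v_{j-1}=C/R$. The law under $W_{j-1}$ does not depend on $a_j$. We can therefore fix $a_j$ so that this region contributes at most $C\kappa$ to (A4).

On the region $y>2v_{j-1}$, (A5) gives $\phi\le C(w_j/y)^{4d_j}\le CR^{-4}$. The last term of (A1) is then negligible, and it remains to bound the integral. Put
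$$\Gamma(y)=\kappa R^{1-4d_j}(y/v_{j-1})^{q_{j-1}-4d_j}.$$
For $2v_{j-1}<y\le2w_{j-1}$, (A3) gives $n\phi\sqrt{W_{j-1}}\le C\,\Gamma(y)/y$. For $y>2w_{j-1}$, use $W_j\ge W_{j-1}\ge T_{j-1}$ and $|x-a_{j+1}|\le2y$ to get
$$n\phi\sqrt{W_{j-1}}\le\frac{nT_{j+1}^2}{T_{j-1}^{3/2}}\le\frac{CnA_{j+1}^4}{A_{j-1}^3}\,y^{4q_{j+1}-3q_{j-1}-1}=\frac{C\,\Gamma(w_{j-1})}{y}\left(\frac y{w_{j-1}}\right)^{4q_{j+1}-3q_{j-1}}.$$
The equality uses (A2) and $A_{j+1}=A_{j-1}w_{j-1}^{d_{j-1}}w_j^{d_j}$.

By the second condition in (4), the integral of $n\phi\sqrt{W_{j-1}}$ over $y>2v_{j-1}$ is thus at most $C\max\{\Gamma(v_{j-1}),\Gamma(w_{j-1})\}\log R$. Here
$$\Gamma(v_{j-1})=\kappa R^{1-4d_j},\qquad\Gamma(w_{j-1})=\kappa R^{1-4d_j+(q_{j-1}-4d_j)\lambda_{j-1}}.$$
Both exponents are negative, the second by the first condition in (4). This proves (A4), and hence $(H_j)$.

*Step 3: the contradiction.* Take $a_\ell=a_{\ell-1}$. For fixed $\theta\in(0,1)$, let $B=[a_\ell,a_\ell+\theta v_{\ell-1}]$. By (A3), (A2) and $v_{\ell-1}=w_{\ell-1}$,
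$$n\int_B\sqrt{W_{\ell-1}}\le C\kappa R(\theta^{q_{\ell-1}}+R^{-1}),\qquad n\int_B\sqrt{W_\ell}\ge n\int_B\sqrt{T_\ell}=\frac{\kappa R\,\theta^{q_\ell}}{q_\ell}.$$
Under either variance function, $\mathrm{REL}(\bar f)=o_P(\kappa R/n)$. By Lemma 1, the statistic $n(\kappa R)^{-1}\int_B\bar f$ is at most $C\theta^{q_{\ell-1}}+o_P(1)$ under $W_{\ell-1}$ and at least $c\theta^{q_\ell}-o_P(1)$ under $W_\ell$. The constants do not depend on $\theta$.

Since $q_\ell<q_{\ell-1}$, for small $\theta$ this statistic distinguishes the two laws with error probabilities tending to zero. It is a function of the seed and the first $\ell-1$ batches, which contradicts $(H_{\ell-1})$. ■

*Proof of Theorem 1.* For a constant $b\ge5$ to be taken large, and $0\le j\le\ell$, let
$$s_j=\frac1{b+j}+\frac1{b+\ell-j},\qquad q_j=\lceil b^32^{\ell-j}s_j\rceil.$$
All implied constants in this proof are absolute. Direct calculation gives
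$$s_j\le\frac2b,\qquad\sum_js_j^2\le\frac Cb,\qquad\frac{s_{j+1}}{s_j}=1+O(s_j),\qquad s_{j-1}-2s_j+s_{j+1}=O(s_j^3).$$
Also $b^32^{\ell-j}s_j^3\ge2^{\ell-j}\{1+(\ell-j)/b\}^{-3}\ge1$, so rounding changes $q_j$ by a factor $1+O(s_j^2)$.

For large $b$, every ratio $q_{j+1}/q_j$ is close to $1/2$. The sequence is therefore decreasing and satisfies the second condition in (4). Furthermore,
$$\frac{q_{j+1}}{d_j}=\frac{s_{j+1}}{2s_j-s_{j+1}}+O(s_j^2)=\frac{s_{j+1}^2}{s_j^2}\{1+O(s_j^2)\},$$
$$\frac{4d_j}{q_{j-1}}=\frac{2s_j-s_{j+1}}{s_{j-1}}+O(s_j^2)=1+O(s_{j-1}^2).$$
The first relation and (3) give $\lambda_js_j^2\le(1+Cs_j^2)(s_{j+1}^2+\lambda_{j+1}s_{j+1}^2)$. Iterating from $\lambda_{\ell-1}=0$,
$$\lambda_js_j^2\le\exp\Big(C\sum_is_i^2\Big)\sum_is_i^2\le C/b.$$
The second relation now gives $(q_{j-1}-4d_j)\lambda_{j-1}\le Cq_{j-1}/b$, whereas $4d_j-1\ge q_{j-1}/2$. So (4) holds once $b$ is a sufficiently large absolute constant.

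Finally, $1/b\le s_0\le2/b$ gives $q_0\le Cb^22^\ell$ and $\lambda_0\le Cb$. Proposition 1 completes the proof. ■

*Proof of Theorem 2.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Fix a smooth $V\ge0$ that vanishes on $[0,1/2]$ and has $\int\sqrt V\ge1$, and let $L\ge\|V\|_\beta+1$. Split $[0,1/2]$ into $m$ equal intervals $B_k$. Let $\psi\ne0$ be smooth with compact support in $(0,1)$. For $\omega\in\{0,1\}^m$, put
$$W_\omega(x)=V(x)+m^{-\beta}\sum_{k=1}^m\omega_k\psi^2(2mx-k+1).$$
After multiplying $\psi$ by a small constant, all these functions belong to $\mathcal W_\beta(L)$.

Write $F_k=\int_{B_k}\bar f$ and $F_k^*=\int_{B_k}f^*$. Take $m=\lfloor c'n^{2/(\beta+2)}\rfloor$, with $c'$ so small that $F_k^*\ge cm^{-1-\beta/2}\ge4/n$ whenever $\omega_k=1$. Lemma 1 and the triangle inequality give
$$5\,\mathrm{REL}(\bar f)\ge\sum_k\Lambda_k,\qquad\text{where }\Lambda_k=\big(\sqrt{F_k}-\sqrt{F_k^*}\big)^2.$$

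Let $\omega$ and $\omega'$ differ only in that $\omega_k=0$ and $\omega_k'=1$. Under $\omega$ we have $\Lambda_k=F_k$. Suppose $E_\omega F_k\le1/(4n)$. Then $P_\omega(F_k>1/n)\le1/4$. Also $B_k$ is sampled with probability at most $1/4$, so Lemma 2 with $z\downarrow0$ gives $\mathrm{TV}(P_\omega,P_{\omega'})\le1/4$. It follows that $P_{\omega'}(F_k\le1/n)\ge1/2$, and so $E_{\omega'}\Lambda_k\ge1/(2n)$.

In every case, therefore, $E_\omega\Lambda_k+E_{\omega'}\Lambda_k\ge1/(4n)$. Averaging over $\omega$ and summing over $k$ shows that the maximal expected loss is at least $m/(40n)$. ■

We turn to the upper bound. For a dyadic interval $I$ inside a cell, let $u_I=\sup_Iu$. Call $I$ *even* if $\inf_Iu\ge u_I/2$, and *uneven* otherwise. Subintervals of an even interval are even. Let $I_t(x)$ be the interval of depth $t$ containing $x$.

**Lemma 3.** *The following hold uniformly over $\mathcal W_\beta(L)$.*

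*(i) For $0<s\le1$, the set $\{x\in I:u(x)\le su_I\}$ has measure at most $Cs^c|I|$.*

*(ii) Each cell contains at most $C$ uneven intervals of any given depth.*

*(iii) The sum of $(u_Q/\delta)^{1/\beta}$ over all uneven cells $Q$ is at most $C/h$.*

*(iv) For each $x$ there is a convex function $\Phi_x$, with slopes in $[-1-\beta/2,-1]$, such that $|\log_2(u_{I_t(x)}/\delta)-t-\Phi_x(t)|\le C$ for all integers $t\ge0$.*

*Proof.* On a cell, a Taylor polynomial $P$ of $u^2$ of degree at most $D$ has error at most $Lh^\beta\le\delta^2/2$. Thus $u^2/2\le P\le3u^2/2$ there.

Part (i) follows from Remez's inequality (Borwein & Erdélyi, 1995, Section 5.1), in the form $\sup_I|P|\le(4|I|/|B|)^D\sup_B|P|$ for measurable $B\subset I$ of positive measure.

For (ii), suppose $I$ is at distance at least $4D|I|$ from every complex root of $P$. Then $|(\log P)'|\le1/(4|I|)$ on $I$. Hence $\sup_Iu^2/\inf_Iu^2\le3e^{1/4}<4$, and $I$ is even. Only boundedly many intervals of each depth fail the distance condition.

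For (iii), it suffices to show that at most $Ch^{-1}M^{-2/\beta}$ uneven cells have $M\le u_Q/\delta<\sqrt2M$, and then to sum over $M=2^{i/2}\le U/\delta$. This is trivial for bounded $M$. Otherwise, group the cells into at most $Ch^{-1}M^{-2/\beta}$ consecutive blocks, on each of which $u^2$ is within $M^2\delta^2/8$ of a polynomial of degree at most $D$. In each cell being counted, $\sup u^2\ge M^2\delta^2$ and $\inf u^2<M^2\delta^2/2$. The polynomial therefore crosses the level $3M^2\delta^2/4$ inside that cell. This can happen at most $D$ times per block.

For (iv), equivalence of norms on polynomials gives $u_I^2\asymp\max_{j\le D}|P^{(j)}(x)||I|^j$, uniformly for $x\in I$. Take
$$\Phi_x(t)=\tfrac12\log_2\max_{j\le D}\{|P^{(j)}(x)|(h2^{-t})^j\}-t-\log_2\delta,$$
which is a maximum of affine functions with slopes $-1-j/2$. ■

A trial at $x$ satisfies $u^2(x)\min(1,\xi^2)\le Z\le u^2(x)\max(1,\xi^2)$ for a standard normal $\xi$. For a uniform trial in $I$, Lemma 3(i) gives $cu_I^2\le EZ\le u_I^2$ and $P(Z\le su_I^2)\le Cs^c$. Hence there is $K\ge4$, depending only on $\beta$, such that a probe with $m$ trials satisfies
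$$P\{\hat u_I/u_I\notin[2/K,K/2]\}\le2e^{-cm},\qquad P(\hat u_I\le su_I)\le C_ms^{cm},\qquad E(\hat u_I/u_I)^k\le C_k\tag{A6}$$
for all $k\ge1$. The first bound is Bernstein's inequality. The second holds because $\hat u_I\le su_I$ forces all $m$ values of $Z$ to be at most $ms^2u_I^2$. This fixes $K$. We fix $m_0$ so that $cm_0\ge16$ in the second bound.

For the analysis, let (P1)–(P3) run without the limit on sample size. The actual design agrees with this version unless it is abandoned. Let $g$ be the sum of $n_jf_j/n$ over (P1) and (P2), and put
$$G=\{x:1/K\le\tilde u(x)/u(x)\le K\},\qquad\Delta=\int_{G^c}\Big(\tilde u+\frac{u^2}{\tilde u}\Big)+\int(g-\eta\tilde u)_+.$$

**Lemma 4.** $E\Delta\le C\delta$.

*Proof.* Fix a cell $Q$. Let $M=u_Q/\delta$, and let $\Delta_Q$ be the contribution of $Q$ to $\Delta$.

*Step 1: exceptional events.* Because of the cap in (S1), active intervals have depth at most $3\log_2\hat M$. The cell therefore receives at most $C\hat M^4$ trials. Since $\delta\le\tilde u\le\delta\hat M^3$ and $1/n\asymp\delta h$, we have $\Delta_Q\le C\delta h(\hat M^4+M^2)$. By (A6),
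$$(E\Delta_Q^2)^{1/2}\le C\delta hM^4.\tag{A7}$$
Thus $E\Delta_Q\le C\delta h$ if $M\le M_0$, for any constant $M_0$. From now on assume $M>M_0$, with $M_0$ large.

Let $\mathcal E$ be the event that $M^{1/2}\le\hat M\le M^2$ and that every probe in $Q$ during (P2) has $\hat u_I/u_I\in[2/K,K/2]$ before capping. When $M^{1/2}\le\hat M\le M^2$,
$$\log_2M\le16\beta\nu\qquad\text{and}\qquad8^\nu\le CM^{3/(4\beta)}.\tag{A8}$$
By (A6) and a union bound applied conditionally in each batch,
$$P(\mathcal E^c)\le CM^{-8}+CM^8\exp\{-cM^{1/(16\beta)}\}\le CM^{-8}.$$
With (A7), this gives $E(\Delta_Q\mathbf 1_{\mathcal E^c})\le C\delta h$.

We now work on $\mathcal E$, where the cap has no effect and $\nu$ is large. The $O(1)$ terms below do not depend on $M_0$.

*Step 2: the secant steps.* Fix $x\in Q$ and write $\Phi=\Phi_x$. Let $0=t_0<t_1<\cdots$ be the depths of the successive active intervals containing $x$. Put
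$$e_j=\Phi(t_j+\nu)-3\nu,\qquad p_j=\{\Phi(t_j)-\Phi(t_j+\nu)\}/\nu.$$
By Lemma 3(iv) and (A8), $1\le p_j\le1+\beta/2$ and $e_j\le16\beta\nu$. The quantities in (S2) satisfy $\hat e_j=e_j+O(1)$ and $\hat p_j=p_j+O(1/\nu)$. Whenever $t_{j+1}$ exists we have $\hat e_j>0$, and so
$$0\le t_{j+1}-t_j-\nu=e_j/p_j+O(1).\tag{A9}$$
By convexity, $\Phi(t_{j+1})\ge\Phi(t_j+\nu)-p_j(t_{j+1}-t_j-\nu)$. Hence
$$\Phi(t_j)\ge3\nu-O(1)\tag{A10}$$
for $j\ge1$. By (A8) and $\beta\ge1$, the same holds for $j=0$.

The interval $[t_{j+1},t_{j+1}+\nu]$ is the right end of $[t_j+\nu,t_{j+1}+\nu]$. Convexity and (A9) therefore give
$$e_j-e_{j+1}\ge p_{j+1}(t_{j+1}-t_j)\ge p_{j+1}\max(\nu,\ e_j/p_j).\tag{A11}$$
If $e_{j+1}>0$, then $e_{j+1}/e_j+p_{j+1}/p_j\le1$, and consequently $e_{j+1}p_{j+1}\le e_jp_j/4$.

Suppose that $\hat e_j>0$ for all $j=0,\ldots,J-1$. Then $e_{J-1}\ge-O(1)$, and (A11) gives $e_{J-2}\ge\nu/2$. It follows that
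$$\nu/2\le e_{J-2}\,p_{J-2}\le4^{2-J}\cdot16\beta\nu(1+\beta/2).$$
This implies $4^{J-4}\le\beta(\beta+2)<(\beta+1)^2$, contrary to the choice of $J$. Every retired interval $I'$ therefore has $\hat e\le0$, which gives
$$u_{I'}|I'|\le C\delta h\,8^\nu.\tag{A12}$$

*Step 3: accounting.* Batch (P1) contributes at most $C\delta$ to $g$. An active interval $I$ of depth $t$ contributes at most $C\delta2^{2\nu+t}$ to $g$ on $I$. By (A10), this is at most $C2^{-\nu}u_I$. If $I$ is even, then $\tilde u\ge u_I/K$ on $I$. For large $M_0$, the even active intervals therefore contribute at most $\eta\tilde u$ in total. Each uneven active interval contributes at most $C\delta h4^\nu$ to $\int g$.

An even retired interval lies in $G$. On an uneven retired interval $I'$ we have $\tilde u+u^2/\tilde u\le Cu_{I'}$, and (A12) bounds its contribution.

All depths are $O(\log M)$. By Lemma 3(ii), only $O(\log M)$ uneven intervals are involved, and there are none if $Q$ is even. With (A8) and Step 1,
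$$E\Delta_Q\le C\delta h\,\big(1+M^{1/\beta}\mathbf 1_{Q\text{ uneven}}\big).$$
Summing over the cells and applying Lemma 3(iii) proves the lemma. ■

**Lemma 5.** *Let $H(\tau)=\int(\tau-u)^2/\tau$. Then $EH(\hat\tau)\le C\delta$.*

*Proof.* This is the usual fast-rate argument for empirical risk minimization. Condition on (P1) and (P2).

The logarithm of the covering number of a Hölder ball of order $\beta$ on $[0,1]$, at radius $s$ in the supremum norm, is at most $Cs^{-1/\beta}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Thus $\log|\mathcal N|\le C\delta^{-2/\beta}=Cn\delta$.

Let $\tau_0$ be the candidate formed from some $V\in\mathcal N$ with $\|V-W\|_\infty\le\delta^2$. On $G$, clipping does not increase the distance to $u$, so $|\tau_0-u|\le\delta$, while $\tau_0\ge\delta/K$. On $G^c$, $(\tau_0-u)^2/\tau_0\le K(\tilde u+u^2/\tilde u)$. Hence $H(\tau_0)\le K(\delta+\Delta)$.

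Criterion (5) has mean $2\int u+H(\tau)$. Up to a term not depending on $\tau$, it equals $H(\tau)+\Xi(\tau)+\Xi'(\tau)$, where $\Xi$ and $\Xi'$ are the centred sums of
$$\zeta_i=\frac{\tilde SZ_i}{N}\left\{\frac{\mathbf 1_G}{\tilde u}\Big(\frac1\tau-\frac1u\Big)\right\}(X_i)\qquad\text{and}\qquad\zeta_i'=\frac{\tilde SZ_i}{N}\,\frac{\mathbf 1_{G^c}(X_i)}{\tilde u(X_i)\tau(X_i)}.$$
Since $\tau\ge\tilde u/K$, we have $E\max_\tau|\Xi'(\tau)|\le2K\Delta$.

On $G$ the functions $\tau$, $u$ and $\tilde u$ are comparable, and $N/\tilde S\asymp n$ because $n\tilde S\ge n\delta\to\infty$. So, for integers $k\ge2$,
$$\sum_iE|\zeta_i|^k\le k!\,(C/n)^k\,\frac N{\tilde S}\int_G\frac{(\tau-u)^2}{\tau^2}\,\tilde u\le k!\,(C'/n)^{k-1}H(\tau).$$
Expanding the exponential with $a=n/(3C')$ gives $E\exp\{\pm a\,\Xi(\tau)\}\le\exp\{aH(\tau)/2\}$. By Jensen's inequality, $\Omega=\max_\tau\{|\Xi(\tau)|-H(\tau)/2\}$ satisfies
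$$E\Omega\le a^{-1}\log(2|\mathcal N|)\le C\delta.$$
Comparing (5) at $\hat\tau$ and $\tau_0$ yields
$$\tfrac12H(\hat\tau)\le\tfrac32H(\tau_0)+2\Omega+2\max_\tau|\Xi'(\tau)|.$$
The conditional mean of $H(\hat\tau)$ is thus at most $C(\delta+\Delta)$. Now apply Lemma 4. ■

*Proof of Theorem 3.* The design has at most $J+3$ batches. Since $\int g\le\eta U+\Delta\le1/8+\Delta$, it is abandoned with probability at most $P(\Delta>1/8)\le C\delta$. The loss in that case is at most one.

Suppose it is not abandoned. Batch (P3) adds at most $2\eta\tilde u$ to $g$, so $\int g'\le1/2$. Also $\hat f\ge\tilde u/(K^2U)=8\eta\tilde u$, so $\int(g'-\hat f)_+\le\Delta$. By (P4),
$$\bar f=g'+\theta(\hat f-g')_+\ge\theta\hat f,\qquad\text{where }\frac1\theta=1+\frac{\int(g'-\hat f)_+}{1-\int g'}\le1+2\Delta.$$
By the arithmetic–geometric mean inequality, $\int u\le S+\delta$ and $S\ge1$,
$$\int\frac W{\hat f}\le\int\hat\tau\int\frac{u^2}{\hat\tau}\le\Big\{\int u+\frac{H(\hat\tau)}2\Big\}^2\le S^2\Big\{1+\delta+\frac{H(\hat\tau)}2\Big\}^2.$$
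Since $1-y^{-4/5}\le\log y$ for $y\ge1$, we conclude that $\mathrm{REL}(\bar f)\le2\Delta+2\delta+H(\hat\tau)$. Lemmas 4 and 5 finish the proof. ■

*Proof of Theorem 4.* Multiplying a class by a positive constant does not change $\mathrm{REL}_{n,\ell}$, since the responses can be rescaled. For any $r$ and $\beta$, we have $(1+r/2)^2\mathcal P_r\subset\mathcal W_\beta(L)$ once $L$ is large enough.

For (i), Theorems 2 and 3 give the minimax order and the upper bound on $\ell^*$. Only finitely many $\ell$ satisfy $C_02^\ell<(\beta+2)/2$. Take $L$ so large that $\mathcal W_\beta(L)$ contains the rescaled class of Theorem 1 for each of them. For these $\ell$, the exponent in Theorem 1 exceeds $-1+2/(\beta+2)=-\beta/(\beta+2)$, which gives the remaining assertions.

Part (ii) is trivial for $\ell\le8$. For $\ell>8$, apply Theorem 3 with $\beta=2^{\ell-7}-1$, and note that $2/(\beta+2)\le2^{8-\ell}$. ■
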